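# The Critical Depth Weight in Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical kernel learning selects among the $2^p$ interactions of $p$ variables with a norm whose weights grow as $\beta^{\rm depth}$. Its known guarantees require $\beta>1$ and come from the weights alone. We ask what the hierarchy achieves by itself, and show that a phase transition occurs at $\beta=1$. The worst-case number of observations that the method needs is of order $\log p$ above this value, of order $\sqrt p$ at this value, and exponential in $p$ below it, even when the response is equal to one of the variables. We determine the Gaussian complexity of the norm up to universal constants for all $p$ and all $\beta\leqslant 2$, and its exact asymptotics throughout the critical window. At $\beta=1$, the universal threshold $\sqrt{2\log p}$ of the Lasso becomes $(8p/e^3)^{1/4}$. We also show that independent irrelevant variables are still discarded at $\beta=1$ with a threshold of order $\sqrt{\log p}$.

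## 1 Introduction

A sparsity-inducing norm removes irrelevant features when the regularization parameter dominates the dual norm of the noise. For the Lasso with $p$ features, this leads to the universal threshold $\sqrt{2\log p}$ (Donoho and Johnstone, 1994). The same logarithm appears in multiple kernel learning with $p$ kernels (Cortes et al., 2010).

Non-linear variable selection calls for one kernel per subset of variables, and the logarithm of their number is of order $p$. Hierarchical kernel learning (HKL) avoids this cost (Bach, 2008, 2009). It combines two ingredients: a norm that penalizes each kernel together with its descendants in a directed acyclic graph (Zhao et al., 2009), and weights $\beta^{\rm depth}$ with $\beta>1$. Bach (2009, Theorem 7 and Appendix B.5) controls the squared dual norm of the noise by a quantity $\gamma(V)$ of order $\log p/(\log\beta)^3$ for $\beta\leqslant 2$, which allows exponentially many variables.

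That argument uses only the second ingredient, since it bounds the norm from below by a weighted $\ell_1$-norm. It gives nothing for $\beta=1$, or for the weights $\beta<1$ mentioned in Section 3.5 of the same paper. Later general bounds do not fill this gap. At $\beta=1$, those of Cortes et al. (2010) and Maurer and Pontil (2012) give order $p$, as for an unstructured norm; the latter authors note that their treatment of overlapping groups may be loose. The bounds of Qi and Li (2022) involve the size of the largest group, here $2^p$. Other work studies how such norms over-penalize deep vertices, or modifies them (Jenatton et al., 2011; Jawanpuria et al., 2015; Yan and Bien, 2017).

In this paper, we ask *how much protection against irrelevant variables comes from the hierarchy itself*. Let $\gamma^*$ be the worst-case squared expectation of the dual norm of the noise (Section 2). As $p\to\infty$, we obtain:

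| Depth weight | Noise level $\gamma^*$ |
|---|---|
| fixed $\beta>1$ | $\sim 2\log p\cdot\max_{k\geqslant1}k\beta^{-2k}$ |
| $\beta=1$ | $\sim(8p/e^3)^{1/2}$ |
| fixed $\beta<1$ | of order $\big(2/(\beta+\sqrt{2-\beta^2})\big)^{2p}$ |

The upper bounds near and below the transition rest on a sharp family of inequalities for the dual norm (Section 3). In Section 4, we match them by lower bounds, uniformly in $p$ and $\beta$, and with exact constants when $\beta-1$ is of order $p^{-1/2}$. In Section 5, we show that the three regimes govern the estimator itself, and that the $\sqrt p$ is caused by dependence between the variables.

**Notation.** We write $\|\cdot\|$ for Hilbertian norms, and all Hilbert spaces are separable. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The variable $G$ is standard normal, and $M_m=(\mathbb E|G|^m)^{2/m}$. We have $M_m\leqslant m$ for $m\geqslant2$, and $M_m\sim m/e$ as $m\to\infty$. For Gaussian concentration and comparison, symmetrization and contraction, see Boucheron et al. (2013).

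## 2 Review of Hierarchical Kernel Learning

### 2.1 Directed Grids

Let $V=\{0,\dots,q\}^p$ with $p\geqslant2$. The depth of $v\in V$ is $|v|=\sum_jv_j$, and its descendants are ${\rm D}(v)=\{w\in V:w\geqslant v\}$. Unless otherwise stated, $q=1$ and we identify vertices with subsets of $\{1,\dots,p\}$.

Each vertex carries a kernel $k_v$ with feature map $\Phi_v$. Predictors have the form $f(x)=\sum_v\langle f_v,\Phi_v(x)\rangle$. Given observations $(x_i,y_i)$, $i=1,\dots,n$, and $\lambda>0$, we consider

$$
\Omega(f)=\sum_{v\in V}\beta^{|v|}\|f_{{\rm D}(v)}\|,\qquad
\hat f\in\arg\min_f\ \frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\Omega(f).\tag{1}
$$

This is the norm of Bach (2009) with unit weight at the source. We do not square it, which only reparameterizes the regularization path, and we omit the unpenalized constant term.

The norm $\Omega$ is a nondecreasing function of each $\|f_v\|$. It is also *multiplicative*: if the variables are split into two groups and $f_{(v,v')}=a_vb_{v'}$ with real entries, then $\Omega(f)=\Omega(a)\Omega(b)$. We denote its dual norm by $\Omega^*$.

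### 2.2 Noise Level

Throughout, we make the boundedness assumption of Bach (2009):

**(A0)** *Bounded kernels*: $k_v(x,x)\leqslant1$ for all $v$ and $x$.

Our main example is the *multilinear kernel*, for which $\Phi_w(X)=\prod_{j\in w}X_j$ on $[-1,1]^p$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent standard normal variables, and define

$$
g_w=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\Phi_w(x_i),\qquad
\gamma^*(p,\beta)=\sup\big(\mathbb E\,\Omega^*(g)\big)^2 .
$$

The supremum is over $n$, the inputs, and the kernels satisfying **(A0)**. It is nonincreasing in $\beta$.

This quantity has two roles. The Gaussian complexity of the unit ball of $\Omega$ is at most $(\gamma^*/n)^{1/2}$. Moreover, when the response is pure noise, $y=\sigma\varepsilon$, we have $\hat f=0$ if and only if $\lambda\geqslant\sigma\,\Omega^*(g)/\sqrt n$.

## 3 Bounds on the Dual Norm

### 3.1 Reduction to One Variable

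Let $\omega(a)=\sum_{i=0}^q\beta^i(\sum_{j\geqslant i}a_j^2)^{1/2}$ be the norm on $\mathbb R^{q+1}$ obtained for a single variable. The next lemma follows the tensorization argument for hypercontractive inequalities (Bonami, 1970; Beckner, 1975).

**Lemma 1 (Tensorization).** *Let $q\geqslant1$, $m\geqslant2$ and $\pi_0,\dots,\pi_q\geqslant0$. Assume that $\omega^*(b)^m\leqslant\sum_j\pi_j|b_j|^m$ for all $b$. Then, for all $z$,*

$$
\Omega^*(z)^m\leqslant\sum_{w\in V}\pi_{w_1}\cdots\pi_{w_p}\|z_w\|^m,
\qquad\text{and}\qquad
\gamma^*\leqslant M_m\Big(\sum_{j=0}^q\pi_j\Big)^{2p/m}.\tag{2}
$$

**Proof.** Split $f$ into slices $f^0,\dots,f^q$ according to the last coordinate. With $v$ ranging over the grid in $p-1$ variables, the triangle inequality for $\omega$ gives

$$
\Omega(f)=\sum_v\beta^{|v|}\,\omega\big((\|f^j_{{\rm D}(v)}\|)_j\big)\geqslant\omega\big((\Omega(f^j))_j\big).
$$

Hence $\langle f,z\rangle\leqslant\sum_j\Omega(f^j)\Omega^*(z^j)\leqslant\Omega(f)\,\omega^*\big((\Omega^*(z^j))_j\big)$. The first claim follows by induction on $p$.

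The variable $\|g_w\|^2$ is a combination of squared standard normal variables, with nonnegative coefficients of sum at most one. Thus $\mathbb E\|g_w\|^m\leqslant\mathbb E|G|^m$, and the second claim follows from Jensen's inequality. ∎

### 3.2 A Family of Sufficient Conditions

**Proposition 2 (Sharp bound for the graph of subsets).** *Let $q=1$, $\beta>0$ and $m\geqslant2$. For all $z$,*

$$
\Omega^*(z)^m\leqslant\sum_{w\in V}\kappa_m^{|w|}\|z_w\|^m,
\qquad
\kappa_m=\max_{0\leqslant u\leqslant1}\frac{1-(1-u^2)^{m/2}}{(\beta+u)^m},\tag{3}
$$

*and $\kappa_m$ cannot be replaced by a smaller number.*

**Proof.** The unit ball of $\omega^*$ is the sum of the unit disk and the segment $\{0\}\times[-\beta,\beta]$. In the positive quadrant, its boundary consists of the points $(1,b)$ with $b\leqslant\beta$, and the points $((1-u^2)^{1/2},\beta+u)$ with $u\in[0,1]$. The inequality $1\leqslant b_0^m+\kappa b_1^m$ holds on this boundary exactly when $\kappa\geqslant\kappa_m$. Lemma 1 gives Eq. (3), and vectors $z$ that involve a single variable show optimality. ∎

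For $m=2$ we have $\kappa_2=(1+\beta)^{-2}$. This recovers the bound behind the sufficient optimality condition of Bach (2009, Proposition 5), for an empty active set. On noise that bound is exponentially large in $p$, and we need to let $m$ grow. The following estimate is valid for all $q$.

**Lemma 3.** *Let $m>2$, and let $c_1,\dots,c_q>0$ satisfy $\|a\|+\sum_{j\geqslant1}c_j|a_j|\leqslant\omega(a)$ for all $a$. Then Lemma 1 applies with*

$$
\pi_0=1,\qquad\pi_j=\frac2m\Big(1-\frac2m\Big)^{m-2}c_j^{2-m}\quad(j\geqslant1).
$$

*In particular, taking $q=1$ and $c_1=\beta$, we have $\kappa_m\leqslant\frac2m\beta^{2-m}$.*

**Proof.** Let $b\geqslant0$ satisfy $\sum_j\pi_jb_j^m=1$. The ratio $(u-c_j)_+^2/u^m$ is largest at $u=c_jm/(m-2)$, which gives $(b_j-c_j)_+^2\leqslant\frac2m\pi_jb_j^m$. By concavity, $b_0^2\leqslant1-\frac2m(1-b_0^m)$. Summing, we get $b_0^2+\sum_{j\geqslant1}(b_j-c_j)_+^2\leqslant1$. Therefore $\langle a,b\rangle\leqslant\|a\|+\sum_{j\geqslant1}c_j|a_j|\leqslant\omega(a)$. ∎

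## 4 Noise Level in High-Dimensional Settings

### 4.1 Non-Asymptotic Bounds

Let $\delta=\max\{|\beta-1|,p^{-1/2}\}$. For $\beta\leqslant1$, let $\rho=2/(\beta+\sqrt{2-\beta^2})\geqslant 1$. We define

$$
\Gamma(p,\beta)=
\begin{cases}
\delta^{-1}\log(ep\delta^2)&\text{if }1\leqslant\beta\leqslant2,\\
\delta^{-1}\rho^{2p}&\text{if }0<\beta\leqslant1.
\end{cases}
$$

Both expressions equal $\sqrt p$ at $\beta=1$. The next theorem gives the order of the noise level (see proof in Appendix A).

**Theorem 4 (Order of the noise level).** *For $q=1$, all $p\geqslant2$ and all $\beta\in(0,2]$,*

$$
c\,\Gamma(p,\beta)\leqslant\gamma^*(p,\beta)\leqslant C\,\Gamma(p,\beta).
$$

*The lower bound is attained by the multilinear kernel with inputs in $\{-1,1\}^p$.*

**Contribution of the hierarchy.** The unstructured norm $\sum_w\|f_w\|$ has a noise level of order $p$. With the same unit weights, the hierarchy reduces this to $\sqrt p$.

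**Origin of the square root.** Spreading a coefficient over $K$ copies of a variable makes it cheap for the ancestors. In the construction of Appendix A.2, the extra cost is $O(1/K)$ per factor. A product of $L$ factors thus has bounded norm once $K$ is of order $L$. This uses about $L^2$ variables and fits arbitrary labels on $L$ points.

**Choice of $\beta$.** A monomial of degree $k$ has norm $(1+\beta)^k$. For $1\leqslant k\leqslant\sqrt p$, the product $(1+\beta)^{2k}\gamma^*$ is minimized over $\beta\in[1,2]$, up to constants, at $\beta=1+1/k$. Its value is then of order $4^kk\log(ep/k^2)$. This quantifies the trade-off described by Bach (2009, Section 5.2), and shows that high-order interactions lead to weights near the critical one.

### 4.2 Exact Limit in the Critical Window

For $\theta\in\mathbb R$, we define

$$
\Psi(\theta)=\min_{\mu>0}\ \frac\mu e\exp\Big(\frac4{\mu^2}e^{-2-\mu\theta}\Big).\tag{4}
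$$

For $\theta=0$ the minimum is at $\mu=\sqrt8/e$, so that $\Psi(0)=(8/e^3)^{1/2}$. The following theorem is our main result (see proof in Appendix B).

**Theorem 5 (Universal threshold).** *Fix $q\geqslant1$. Let $p\to\infty$ with $(\beta-1)\sqrt p\to\theta\in\mathbb R$. Then*

$$
\gamma^*(p,\beta)/\sqrt p\ \longrightarrow\ \Psi(\theta).
$$

*Moreover, let $y=\sigma\varepsilon$ and $\lambda=\tau\sigma p^{1/4}n^{-1/2}$ with $\tau>0$ fixed.*

*(a) If $\tau^2>\Psi(\theta)$, then $\mathbb P(\hat f=0)\to1$, uniformly over $n$, the inputs and the kernels satisfying **(A0)**.*

*(b) If $\tau^2<\Psi(\theta)$ and $n/\sqrt p\to\infty$, there are inputs and rank-one kernels satisfying **(A0)** for which $\mathbb P(\hat f=0)\to0$.*

**Independence of the grid.** The limit does not depend on $q$. At $\beta=1$, the threshold is $(8p/e^3)^{1/4}\sigma/\sqrt n$ on every directed grid.

**Extremal kernels.** The vectors $f$ used in the lower bound are the laws of sparse random subsets of the variables. We need many such laws that can be told apart from a single draw. This is a coding problem for a discretized Poisson channel, and we use random on-off codes, as is classical for that channel (Wyner, 1988).

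### 4.3 Other Depth Weights

Geometric growth is more than a logarithmic noise level requires.

**Proposition 6 (Minimal growth of the weights).** *Let $q=1$, and replace $\beta^{|v|}$ in Eq. (1) by $d_{|v|}$, for a fixed positive sequence $(d_k)_{k\geqslant0}$. Then*

$$
\lim_{p\to\infty}\frac{\gamma^*}{2\log p}=\sup_{k\geqslant1}\frac k{d_k^2}\in(0,\infty].
$$

*Thus $\gamma^*=O(\log p)$ if and only if $\inf_{k\geqslant1}d_k/\sqrt k>0$.*

**Proof.** We have $\Omega^*(g)\leqslant\max_w\|g_w\|/d_{|w|}$. By Gaussian concentration,

$$
\mathbb P\Big(\max_{w\neq\varnothing}\|g_w\|/\sqrt{|w|}>1+u\Big)\leqslant\sum_{k\geqslant1}(pe^{-u^2/2})^k .
$$

This maximum thus has expectation at most $\sqrt{2\log p}+C$, which gives the upper bound.

For the lower bound, fix $k$ and $K$, and form $\lfloor p/K\rfloor$ disjoint blocks of $K$ variables. Use the multilinear kernel. As inputs, take all sign vectors that are constant on blocks and equal to one elsewhere. For a set $T$ of $k$ blocks, let $f^T$ be the product of the $k$ block averages. The $\binom{\lfloor p/K\rfloor}{k}$ variables $\langle f^T,g\rangle$ are independent and standard normal, so their expected maximum is asymptotic to $\sqrt{2k\log p}$. Moreover, $\Omega(f^T)=\sum_{j=0}^k\binom kjd_jK^{-(k-j)/2}$. Let $p\to\infty$, and then $K\to\infty$. ∎

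## 5 Consequences for Non-Linear Variable Selection

### 5.1 Learning a Single Variable

We now assume that the observations are independent copies of $(X,Y)$, with $|Y|\leqslant1$. Let $\bar f$ be $f$ clipped to $[-1,1]$. Let $R(f)=\mathbb E(Y-\bar f(X))^2$, and let $\hat R(f)$ be its empirical version. The loss is $4$-Lipschitz in $f(X)$. Symmetrization, contraction and the comparison of Rademacher and Gaussian averages therefore give

$$
\mathbb E\sup_{\Omega(f)\leqslant B}\big(R(f)-\hat R(f)\big)\leqslant CB\sqrt{\gamma^*/n}.\tag{5}
$$

The three regimes already appear for the simplest target (see proof in Appendix C).

**Theorem 7 (Sample complexity of HKL).** *Consider the multilinear kernel and the noiseless response $Y=X_1$.*

*(a) For $0<\beta\leqslant2$ and every law of $X$ on $[-1,1]^p$, we have $\mathbb E R(\hat f)\leqslant6\lambda+C\sqrt{\Gamma(p,\beta)/n}$.*

*(b) Let $1\leqslant\beta\leqslant2$ and $n\leqslant c\,\Gamma(p,\beta)$. For every rule that chooses $\lambda$ and a minimizer $\hat f$ from the data, there is a law of $X$ on $\{-1,1\}^p$ such that $\mathbb E R(\hat f)\geqslant1/72$.*

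*(c) Let $1/2\leqslant\beta<1$ and $n\leqslant\rho^{2p}/8$, and let $X$ be uniform on $\{-1,1\}^p$. With probability at least $15/16$, every minimizer for every $\lambda$ has $R(\hat f)\geqslant1/4$.*

In particular, cross-validating $\lambda$ does not remove the transition.

### 5.2 Independent Irrelevant Variables

Below the critical weight, HKL fails even for independent inputs. At the critical weight, only dependent variables incur the square root. Let $J$ be a set of $r$ variables, and consider the following assumptions:

**(A1)** *Product kernels*: $q=1$ and $\Phi_w(X)=\bigotimes_{j\in w}\varphi_j(X_j)$, with $\|\varphi_j(X_j)\|\leqslant1$.

**(A2)** *Independence outside $J$*: conditionally on $y$ and on the observations of the variables in $J$, the entries $x_{ij}$, for $i\leqslant n$ and $j\notin J$, are independent and satisfy $\mathbb E\varphi_j(x_{ij})=0$.

Nothing is assumed about the variables in $J$, the regression function or the noise (see proof in Appendix D).

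**Theorem 8 (No false variables).** *Assume **(A1-2)** and $\beta\geqslant1$, and let $\eta\in(0,1)$. Let $\lambda$ depend only on $y$, with*

$$
\lambda>C\,\frac{\|y\|}{\sqrt n}\Big(\frac{\sqrt r+\log(p/\eta)}n\Big)^{1/2}.
$$

*With probability at least $1-\eta$, every solution of Eq. (1) has $\hat f_w=0$ for all $w\not\subset J$. It then solves the problem restricted to the variables in $J$.*

**Comparison with the unstructured norm.** At $\beta=1$ this guarantee is due to the hierarchy alone. Suppose that there are $2n$ irrelevant variables consisting of uniform signs. With probability at least $1-2^{-n}$, their columns generate the group $\{-1,1\}^n$. Some monomial then reproduces the signs of any given residual, and the norm $\sum_w\|f_w\|$ charges no more for it than for a single variable.

## 6 Conclusion

The hierarchy of HKL reduces the worst-case noise level from $p$ to $\sqrt p$, and to $\log p$ for independent variables. For arbitrary inputs, a logarithmic noise level requires weights that grow at least as the square root of the depth. Geometrically decreasing weights lead to an exponential sample complexity.

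Two questions remain open. The kernels that attain the constant in Theorem 5 are not of product form; for product kernels we have determined the order, but not the constant. Our results are also purely statistical, and do not bound the running time of the kernel search near the critical weight.

## Appendix A. Proof of Theorem 4

For $\beta<1$, let $\xi=(\sqrt{2-\beta^2}-\beta)/2$ and $t=\rho\xi$. Direct computation gives

$$
\beta+\xi=(1-\xi^2)^{1/2}=\rho^{-1},\qquad t=1-\rho\beta,\qquad\rho^2=1+t^2,\qquad\rho(\rho+\beta t)=1+t.\tag{6}
$$

Since $\xi=(1-\beta^2)/(\beta+\sqrt{2-\beta^2})$, we have $(1-\beta)/2\leqslant\xi\leqslant1-\beta$. Since $\xi^2\leqslant1/2$, we also have

$$
\xi^2/2\leqslant\log\rho\leqslant\xi^2\leqslant(1-\beta)^2.\tag{7}
$$

### A.1 Upper Bound

**Case $\beta<1$.** For $m>2$, the derivative of the ratio in Eq. (3) has the sign of

$$
\psi(u)=\log(1+\beta u)+(m/2-1)\log(1-u^2).
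$$

This function is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1$. The maximum in Eq. (3) is therefore attained at its unique positive root.

Choose $m=2+\log(1+\beta\xi)/\log\rho$. By Eq. (6), the root is $\xi$ and $1+\kappa_m=\rho^m$. By Eq. (7), $m\leqslant2+2\beta/\xi\leqslant4/(1-\beta)$. Eq. (2) then gives

$$
\gamma^*(p,\beta)\leqslant4\rho^{2p}/(1-\beta).\tag{8}
$$

This is the desired bound when $1-\beta\geqslant p^{-1/2}$.

**Case $|\beta-1|\leqslant p^{-1/2}$.** By monotonicity and Eqs. (7) and (8),

$$
\gamma^*(p,\beta)\leqslant\gamma^*(p,1-p^{-1/2})\leqslant4e^2\sqrt p\leqslant 4e^2\,\Gamma(p,\beta).
$$

**Case $\beta=1+\delta$ with $p^{-1/2}\leqslant\delta\leqslant1$.** Choose $m=2+2\delta^{-1}\log(ep\delta^2)$. Since $\log\beta\geqslant\delta/2$, we have $\beta^{2-m}\leqslant(ep\delta^2)^{-1}$. Lemma 3 gives $2p\kappa_m/m\leqslant4/(em^2\delta^2)\leqslant1$. By Eq. (2), $\gamma^*\leqslant em\leqslant C\,\Gamma(p,\beta)$.

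### A.2 Lower Bound

For $p<400$, $\Gamma(p,\beta)$ is bounded by a universal constant, while the constant feature gives $\gamma^*\geqslant2/\pi$. For larger $p$, we use the following lemma.

**Lemma 9 (Interpolation).** *Let $p\geqslant400$ and $0<\beta\leqslant2$. There are $N$ points in $\{-1,1\}^p$ on which every labeling by signs is interpolated by a multilinear polynomial $f$, with the following bounds.*

*(a) If $\beta\geqslant1$, then $N\geqslant c\,\Gamma(p,\beta)$, $\Omega(f)\leqslant\beta+1/2$, and $f$ does not involve $X_1$.*

*(b) If $\beta<1$, then $N\geqslant c/\delta$ and $\Omega(f)\leqslant C\rho^{-p}$.*

**Proof.** Let $L=\max\{1,\lfloor1/(20\delta)\rfloor\}$ and $K=50L$. Then $1/(40\delta)\leqslant L\leqslant\min\{1/\delta,\sqrt p/20\}$.

In case (a), let $h=\lfloor\log_2(p/(100L^2))\rfloor$. We have $h\geqslant\max\{2,\log_2(p\delta^2/200)\}\geqslant c\log(ep\delta^2)$. In case (b), let $h=1$. In both cases, set $N=Lh$.

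Index the points by pairs $(l,i)$ with $l\leqslant L$ and $i\leqslant h$. For each $l$ and each $S\subset\{1,\dots,h\}$, reserve a block $B_{l,S}$ of $K$ variables. The blocks are disjoint and use $50L^22^h\leqslant p/2$ variables, so we may avoid $X_1$. The variables in $B_{l,S}$ equal $-1$ at the points $(l,i)$ with $i\in S$. All other entries equal $1$.

Given a labeling, let $S_l$ be the set of $i$ such that $(l,i)$ has label $-1$. Define

$$
P(X)=\prod_{l=1}^L\Big(\frac1{10}+\frac9{10K}\sum_{j\in B_{l,S_l}}X_j\Big),\qquad f=\frac{10P-1}9 .
$$

The polynomial $P$ equals $1$ at points labeled $1$, and $-4/5$ at points labeled $-1$. Thus $f$ interpolates the labels. Each factor of $P$ has norm

$$
\frac1{10}\Big(1+\frac{81}K\Big)^{1/2}+\frac{9\beta}{10}\leqslant1+\frac1{10L}+\frac9{10}(\beta-1).
$$

If $L\geqslant2$ or $\beta<1$, then $L(\beta-1)\leqslant1/20$. Multiplicativity then gives $\Omega(P)\leqslant e^{1/5}$, and hence $\Omega(f)\leqslant3/2$. If $L=1$ and $\beta\geqslant1$, we get $\Omega(f)\leqslant\beta+1/3$. This proves (a).

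For (b), multiply $f$ by $(1+tX_j)/(1+t)$ for each of the $p-100L^2$ variables outside the blocks. These factors equal one at all the points, and each has norm $1/\rho$ by Eq. (6). Finally, $\rho^{100L^2}\leqslant C$ by Eq. (7). ∎

Suppose that all labelings of $N$ points are interpolated with norm at most $B$. Taking the labels ${\rm sign}(\varepsilon_i)$ gives $\mathbb E\,\Omega^*(g)\geqslant B^{-1}(2N/\pi)^{1/2}$. With Lemma 9, this completes the proof of Theorem 4.

## Appendix B. Proof of Theorem 5

The function minimized in Eq. (4) tends to infinity at $0$ and at $\infty$, so it has a minimizer $\mu$. Let

$$
\ell=2+\mu\theta,\qquad s=4e^{-\ell}/\mu^2 .
$$

Then $\Psi(\theta)=\mu e^{s-1}$. The first-order condition reads $s\ell=1$. In particular, $\ell>0$.

### B.1 Upper Bound

Let $m=\mu\sqrt p$ and $\zeta=m^{-2/3}$. For large $p$, define

$$
c_1=(\beta^2-(q-1)\zeta^2)^{1/2},\qquad c_j=\beta^j+\zeta\quad(j\geqslant2).
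$$

By the Cauchy-Schwarz inequality, $c_1|a_1|+\zeta\sum_{j\geqslant2}|a_j|\leqslant\beta(\sum_{j\geqslant1}a_j^2)^{1/2}$. For $j\geqslant2$, the term $\beta^j|a_j|$ is bounded by the $j$-th term of $\omega(a)$. Hence Lemma 3 applies.

We have $\log c_1=\log\beta+O(m^{-4/3})$, so $c_1^{2-m}\to e^{-\mu\theta}$. For $j\geqslant2$, we have $c_j=1+m^{-2/3}+O(1/m)$, so $c_j^{2-m}\to0$. Therefore $\sum_{j\geqslant0}\pi_j=1+(2e^{-\ell}+o(1))/m$. As in the proof of Lemma 1,

$$
\big(\mathbb E\,\Omega^*(g)^m\big)^{2/m}\leqslant M_m\Big(\sum_j\pi_j\Big)^{2p/m}=(1+o(1))\,\frac me\,e^s=(1+o(1))\,\Psi(\theta)\sqrt p .
$$

This bounds $\gamma^*$ from above. Since $m\to\infty$, Markov's inequality also proves (a).

### B.2 Lower Bound

We use only the vertices in $\{0,1\}^p$. On vectors supported there, $\Omega$ does not depend on $q$.

**Test vectors.** Let $L=\lfloor e^{-\ell}p\rfloor$ and $\nu=2/(\mu\sqrt p)$. For a set $S$ of $L$ variables, let $P_S$ be the law of the random subset that contains each element of $S$ independently with probability $\nu$. We view $P_S$ as a vector indexed by $V$. By multiplicativity,

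$$
\Omega(P_S)=\Big(\sqrt{(1-\nu)^2+\nu^2}+\beta\nu\Big)^L=\Big(1+(\beta-1)\nu+\frac{\nu^2}2+O(\nu^3)\Big)^L .
$$

We have $L\nu\sim s\mu\sqrt p/2$ and $L\nu^2\to s$. Using $s\ell=1$, we obtain

$$
\Omega(P_S)^2\to e^{s\mu\theta+s}=e^{1-s},\qquad 2\ell L\nu\sim\mu\sqrt p.\tag{9}
$$

**Random code.** Fix $\eta\in(0,1/2)$ and let $M=\lceil\exp((1-2\eta)\ell L\nu)\rceil$. Draw $S_1,\dots,S_{2M}$ independently and uniformly among the sets of size $L$. Let $A_a$ be the family of subsets of $S_a$ that are contained in no $S_b$ with $b\neq a$. These families are disjoint.

A fixed set $w$ is contained in $S_b$ with probability at most $(L/p)^{|w|}\leqslant e^{-\ell|w|}$. Hence

$$
\mathbb E\big[1-P_{S_a}(A_a)\big]\leqslant\mathbb P\big({\rm Bin}(L,\nu)<(1-\eta)L\nu\big)+2Me^{-(1-\eta)\ell L\nu}.
$$

Both terms tend to zero because $L\nu\to\infty$. Fix a realization for which the average of $1-P_{S_a}(A_a)$ over $a$ is at most its expectation, and keep the best $M$ indices. After relabeling, $\min_{a\leqslant M}P_{S_a}(A_a)\to1$.

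**Kernels.** Assume $n/\sqrt p\to\infty$. By Hoeffding's inequality and a union bound, there are $h_1,\dots,h_M\in\{-1,1\}^n$ with

$$
h_a^\top h_b/n\leqslant2\sqrt{(\log M)/n}=o(1)\qquad(a\neq b).
$$

On $n$ distinct inputs, set $\Phi_w(x_i)=(h_a)_i$ if $w\in A_a$ for some $a\leqslant M$, and $\Phi_w=0$ otherwise. Then **(A0)** holds, and $g_w=G_a:=h_a^\top\varepsilon/\sqrt n$ for all $w\in A_a$. Testing $g$ against the restrictions of $\pm P_{S_a}$ to $A_a$, whose norms are at most $\Omega(P_{S_a})$, gives

$$
\Omega^*(g)\geqslant(1-o(1))\,e^{(s-1)/2}\max_{a\leqslant M}|G_a| .
$$

Since $\mathbb E(G_a-G_b)^2\geqslant2-o(1)$, the Sudakov-Fernique comparison with independent variables gives $\mathbb E\max_aG_a\geqslant(1-o(1))\sqrt{2\log M}$. By Gaussian concentration, the maximum is within $O(1)$ of its mean in probability. With Eq. (9), we conclude that

$$
\Omega^*(g)\geqslant(1-o(1))\big((1-2\eta)\Psi(\theta)\sqrt p\big)^{1/2},
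$$

both in expectation and with probability tending to one. As $\eta$ is arbitrary, this proves the limit of $\gamma^*/\sqrt p$ and statement (b).

## Appendix C. Proof of Theorem 7

We use the following consequence of Eq. (1). If $f$ interpolates the data, then for every $\lambda$ we have $\Omega(\hat f)\leqslant\Omega(f)$ and $\hat R(\hat f)\leqslant2\lambda\Omega(f)$.

**Part (a).** The function $X_1$ interpolates the data and has norm $1+\beta\leqslant3$. The claim follows from Eq. (5) and Theorem 4.

**Part (b).** For small enough $c$, the statement is void unless $p\geqslant400$. Take the $N$ points of Lemma 9(a), and replace their first coordinates by independent uniform signs. Let $X$ be uniform on the resulting points, and assume $n\leqslant N/2$. By the lemma, $\Omega(\hat f)\leqslant\beta+1/2$.

For each $w\ni1$, the terms of $\Omega$ indexed by $w$ and $w\setminus\{1\}$ sum to at least $(1+\beta)|\hat f_w|$. These pairs of terms are disjoint. Hence, for all values $x'$ of the other coordinates,

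$$
\frac12\big|\hat f(1,x')-\hat f(-1,x')\big|\leqslant\sum_{w\ni1}|\hat f_w|\leqslant\frac{\beta+1/2}{\beta+1}\leqslant\frac56 .
$$

The same bound holds after clipping.

At least half of the points are absent from the sample. Conditionally on the sample, the first coordinate of each absent point is still a uniform sign. The expected squared error at that point is therefore at least $(1-5/6)^2=1/36$. The risk averaged over the signs is at least $1/72$, so some choice of signs attains this bound.

**Part (c).** Let $\pi_w=t^{|w|}/(1+t)^p$. The Cauchy-Schwarz inequality and Eq. (6) give

$$
\Omega(f)^2\leqslant\sum_v\Big(\frac{\beta t}\rho\Big)^{|v|}\cdot\sum_v\Big(\frac{\beta\rho}t\Big)^{|v|}\|f_{{\rm D}(v)}\|^2
=\Big(\frac{1+t}{\rho^2}\Big)^p\sum_w\frac{f_w^2}{t^{|w|}}
=\rho^{-2p}\sum_w\frac{f_w^2}{\pi_w}.
$$

The last sum is the squared Hilbertian norm associated with the single kernel $\prod_j(1+tX_jX_j')/(1+t)$. Let $H$ be the matrix of this kernel on the sample. Its diagonal entries equal one. Its off-diagonal entries have second moment

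$$
\big((1+t^2)/(1+t)^2\big)^p\leqslant\rho^{-4p},
$$

because $t\leqslant1-\beta\leqslant1/2$ implies $(1+t^2)^3\leqslant(1+t)^2$.

The squared Frobenius norm of $H-{\rm I}$ thus has expectation at most $n^2\rho^{-4p}\leqslant1/64$. With probability at least $15/16$ it is at most $1/4$, and then $H\succcurlyeq{\rm I}/2$. On this event, the kernel interpolant $f$ satisfies

$$
\Omega(f)^2\leqslant\rho^{-2p}\,y^\top H^{-1}y\leqslant2n\rho^{-2p}\leqslant1/4 .
$$

The monomials are orthonormal, so $(\mathbb E_X\hat f(X)^2)^{1/2}=\|\hat f\|\leqslant\Omega(\hat f)\leqslant1/2$. Clipping does not increase this norm, and $\mathbb EY^2=1$. Hence $R(\hat f)\geqslant1/4$.

## Appendix D. Proof of Theorem 8

As in Wainwright (2009) and Bach (2009), we solve a reduced problem and show that its solution is globally optimal. We condition throughout on $y$ and on the variables in $J$.

### D.1 Concentration for Independent Variables

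For $f$ indexed by the nonempty subsets of $J^c$, let $\Omega'(f)=\sum_{v\neq\varnothing}\|f_{{\rm D}(v)}\|$.

**Lemma 10.** *Let $a_1,\dots,a_n$ be fixed vectors in a Hilbert space, with $\sum_i\|a_i\|^2\leqslant1$. For nonempty $v\subset J^c$, let $z_v=\sum_ia_i\otimes\Phi_v(x_i)$. Then, for all $m\geqslant2$,*

$$
\big(\mathbb E\,\Omega'^*(z)^m\big)^{1/m}\leqslant C\sqrt{m+\log p}.
$$

**Proof.** We use Theorem 3.5 of Pinelis (1994). It implies that a sum of independent centered vectors in a Hilbert space, with norms bounded by numbers $b_i$ such that $\sum_ib_i^2\leqslant1$, has norm above $u$ with probability at most $2e^{-u^2/2}$.

Let $\tau^2=4\log(4p)$. For $v\subset J^c$, possibly empty, define

$$
Z_v=\sum_{j\in J^c\setminus v}\|z_{v\cup\{j\}}\|^2\,1\{\|z_{v\cup\{j\}}\|>\tau\},\qquad T=\max_{v\subset J^c}\frac{Z_v^{1/2}}{|v|+1}.
$$

Conditionally on the variables in $v$, the vectors $z_{v\cup\{j\}}$ are independent and satisfy the tail bound above. Integrating this bound gives

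$$
\mathbb E\big[e^{\|z_{v\cup\{j\}}\|^2/4}\,1\{\|z_{v\cup\{j\}}\|>\tau\}\big]\leqslant4e^{-\tau^2/4}=1/p .
$$

Hence $\mathbb Ee^{Z_v/4}\leqslant(1+1/p)^p\leqslant e$. For $u\geqslant\tau$, it follows that

$$
\mathbb P(T>u)\leqslant e\sum_{k\geqslant0}\frac{p^k}{k!}e^{-(k+1)^2u^2/4}\leqslant e^{2-u^2/4}.\tag{10}
$$

We now bound $\langle f,z\rangle$. Call $w$ *large* if $|w|\geqslant2$ and $\|z_w\|>\tau$. Every other $w$ has $\|z_w\|\leqslant\tau+T$, so these vertices contribute at most $(\tau+T)\Omega'(f)$. We share the contribution of each large $w$ equally among its $|w|$ parents, which are nonempty. The Cauchy-Schwarz inequality gives

$$
\sum_{w\text{ large}}\|f_w\|\|z_w\|\leqslant\sum_{v\neq\varnothing}\frac{Z_v^{1/2}}{|v|+1}\|f_{{\rm D}(v)}\|\leqslant T\,\Omega'(f).
$$

Thus $\Omega'^*(z)\leqslant\tau+2T$, and the lemma follows from Eq. (10). ∎

### D.2 Global Optimality of the Reduced Solution

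Let $W$ be the set of subsets of $J$, and let $F$ be the objective in Eq. (1). Let $\tilde f$ minimize $F$ among the vectors supported on $W$, and let $\alpha_i=y_i-\tilde f(x_i)$. Under our conditioning, $\alpha$ is fixed. Comparing $\tilde f$ with zero gives $\|\alpha\|\leqslant\|y\|$.

Let $z_w=\sum_i\alpha_i\Phi_w(x_i)$, and let $\Omega_{W^c}(f)=\sum_{w\notin W}\|f_{{\rm D}(w)}\|$, which is a norm in $f_{W^c}$. Since $\beta\geqslant1$, we have $\Omega(f)\geqslant\Omega(f_W)+\Omega_{W^c}(f)$. The optimality of $\tilde f$ gives $\langle z_W,f_W-\tilde f\rangle/n\leqslant\lambda(\Omega(f_W)-\Omega(\tilde f))$. By convexity of the loss, for all $f$,

$$
F(f)\geqslant F(\tilde f)+\big(\lambda-\Omega_{W^c}^*(z_{W^c})/n\big)\,\Omega_{W^c}(f).\tag{11}
$$

For $u\subset J$, write $f^u=(f_{u\cup v})_{\varnothing\neq v\subset J^c}$. Let $\Omega_J$ be the hierarchical norm on $\mathbb R^W$ with unit weights. As in Lemma 1,

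$$
\Omega_{W^c}(f)=\sum_{v\neq\varnothing}\Omega_J\big((\|f^u_{{\rm D}(v)}\|)_u\big)\geqslant\Omega_J\big((\Omega'(f^u))_u\big).
$$

Let $m=2+\sqrt r+\log(1/\eta)$. Duality, Proposition 2 and Lemma 3 give

$$
\Omega_{W^c}^*(z_{W^c})^m\leqslant\sum_{u\subset J}(2/m)^{|u|}\,\Omega'^*(z^u)^m .
$$

If $\alpha=0$, then $z=0$. Otherwise, apply Lemma 10 with $a_i=\alpha_i\Phi_u(x_i)/\|\alpha\|$. In both cases,

$$
\big(\mathbb E\,\Omega_{W^c}^*(z_{W^c})^m\big)^{1/m}\leqslant Ce^{2r/m^2}\|y\|\sqrt{m+\log p},
$$

and $e^{2r/m^2}\leqslant e^2$. By Markov's inequality, the dual norm exceeds $e$ times this bound with probability at most $e^{-m}\leqslant\eta$. Outside this event, the coefficient of $\Omega_{W^c}(f)$ in Eq. (11) is positive. Every minimizer of $F$ then vanishes on $W^c$.
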